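# A Near-Optimal Iteration Bound for Boosting with an Average Margin Distribution Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the boosting scheme of Mitsuboshi, Hatano and Takimoto, the booster sends a distribution over $m$ examples, and the base learner answers with a Gibbs average of the margin vectors of its hypotheses. Their algorithm solves the dual of the soft margin problem to accuracy $\epsilon$ with $O(L/\epsilon^2)$ calls, where $L$ bounds the logarithm of the number of hypotheses. Nesterov's acceleration needs $O(\sqrt{LK}/\epsilon)$ calls, where $K=\max\{1,\ln(m/\nu)\}\le L$ and $\nu$ is the capping parameter. We give a deterministic algorithm that makes $\tilde O((L^2K/\epsilon^2)^{1/3})$ calls to the same base learner. It solves the primal problem as well, by a single Gibbs average, and it tolerates inverse-polynomial errors in the answers. The bound follows from a high-accuracy guarantee for the regularized problem that does not depend on the number of hypotheses. We also prove a lower bound for randomized boosters. Together with mirror descent, these results show that the worst-case number of calls at polynomial precision is $\tilde\Theta(\min\{K/\epsilon^2,(L^2K/\epsilon^2)^{1/3}\})$.

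## 1. Introduction

A combination of hypotheses with a large soft margin can be found by linear programming. The program has one variable per hypothesis, so boosting algorithms reach the hypotheses only through a base learner. With a base learner that returns a hypothesis of maximum edge, SoftBoost [15], ERLPBoost [16] and their Frank-Wolfe variants [11] need $O(K/\epsilon^2)$ calls.

Mitsuboshi, Hatano and Takimoto [10] introduced a base learner that returns an average margin distribution, which is the gradient of a soft-max of the edges. They showed how to evaluate it on a decision diagram without listing the hypotheses. Their main result [10, Corollary 4.1] is that the Frank-Wolfe algorithm finds an $\epsilon$-approximate dual solution in $O(L/\epsilon^2)$ iterations. They note that the Gibbs average they output is not guaranteed to be an $\epsilon$-approximate primal solution. Nesterov's method [13] runs in the same scheme and needs $O(\sqrt{LK}/\epsilon)$ calls. We know of no earlier bound for this base learner that is polynomial in $L$ and $K$ and has a smaller power of $1/\epsilon$.

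A smaller power is known under stronger access. Karmarkar, O'Carroll and Sidford [6, 7] solve zero-sum games with $\epsilon^{-2/3}$ matrix-vector products, up to factors polylogarithmic in the matrix size and $1/\epsilon$. This exponent is optimal [8, 17]. Their algorithm stores vectors indexed by the hypotheses and multiplies the matrix from both sides, which the base learner of [10] does not support. Moreover, a polylogarithm of the matrix size is a polynomial in $L$, whose degree matters in boosting.

This paper reaches the exponent $2/3$ with the base learner of [10] alone, for every capping parameter, and finds the optimal powers of $L$ and $K$. For a class of VC dimension $r$, the bound $O((r\ln m)/\epsilon^2)$ of [10] becomes $\tilde O((r/\epsilon)^{2/3}\ln m)$. The underlying theorem allows any prior on a possibly infinite class, and its cost is polylogarithmic in the inverse accuracy of the regularized problem. Table 1 gives the comparison.

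Table 1: Number of oracle calls. Here $\tilde O$ hides only powers of $\ln(L/\epsilon)$.

| | ERLPBoost [16] | Frank-Wolfe [10] | Nesterov [13] | Matrix games [7] | This paper |
|---|---|---|---|---|---|
| Bound | $O(K/\epsilon^2)$ | $O(L/\epsilon^2)$ | $O(\sqrt{LK}/\epsilon)$ | $\epsilon^{-2/3}\,\mathrm{poly}(L,\ln\frac1\epsilon)$, for $\nu=1$ | $\tilde O((L^2K/\epsilon^2)^{1/3})$ |
| Oracle | Max edge | Average vector | Average vector | Two-sided products | Average vector |

Our results concern the number of calls. Between calls, the algorithm solves explicit convex programs over distributions on the examples, and we treat these as solved exactly. They do not involve the hypothesis class, but they cost more than the sorting step of [10]. We make no claim about practical running time.

## 2. Preliminaries

Let $\Delta=\{d\in[0,1/\nu]^m:\|d\|_1=1\}$ for $\nu\in[1,m]$, and let $K=\max\{1,\ln(m/\nu)\}$. The relative entropy $R(d)=\sum_i d_i\ln(md_i)$ takes values in $[0,K]$ on $\Delta$. We write $\mathcal H(d,d')=\|\sqrt d-\sqrt{d'}\|_2$, so that $\|d-d'\|_1\le2\mathcal H(d,d')$. For $M\succeq0$, let $\|s\|_M^2=s^\top Ms$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

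**Soft margin optimization.** The margin vector $u^h\in\{-1,+1\}^m$ of a hypothesis $h$ has $u^h_i=1$ exactly when $h$ classifies the $i$th example correctly. Let $H_{|S}$ contain one hypothesis for each distinct margin vector. We assume a known bound $L\ge\max\{K,\ln|H_{|S}|\}$. For VC dimension $1\le r\le m$, Sauer's lemma allows $L=r\ln(em/r)$. For a distribution $w$ on $H_{|S}$ and for $d\in\Delta$, put
$$\mathrm{mar}(w)=\min_{d'\in\Delta}\sum_hw_h\,d'\cdot u^h,\qquad \mathrm{edge}(d)=\max_h d\cdot u^h .$$
The soft margin problem and its dual are the two sides of
$$\max_w\mathrm{mar}(w)=\min_{d\in\Delta}\mathrm{edge}(d)=:\rho^*.\tag{1}$$

**The base learner.** Let $\pi$ be a probability measure on $[-1,1]^m$ and let $\eta>0$. Define
$$J(x)=\frac1\eta\ln\int e^{\eta x\cdot u}\,\pi(du),\qquad w_x(u)=e^{\eta x\cdot u-\eta J(x)} .$$
Let $g(x)$ and $\Sigma(x)$ be the mean and covariance of $u$ under the Gibbs distribution $w_x\pi$. Then $\nabla J=g$ and $\nabla^2J=\eta\Sigma$.

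A *$\zeta$-accurate base learner* receives $x\in\Delta$ and returns any $\hat g$ with $\|\hat g-g(x)\|_\infty\le\zeta$. It returns no values of $J$, and the booster has no other access to $\pi$. The base learner of [10] is the case where $\zeta=0$ and $\pi$ is uniform on $\{u^h:h\in H_{|S}\}$.

Let $\mathcal D(x,x')=\|\sqrt{w_x}-\sqrt{w_{x'}}\|_{L^2(\pi)}$. Let $X(x)$ be the matrix whose $i$th row is the function $\sqrt{w_x(u)}\,(u_i-g_i(x))$ in $L^2(\pi)$, so that $\Sigma(x)=X(x)X(x)^\top$. Each of our arguments uses finitely many such rows, so we may regard these as ordinary matrices. We need the following standard facts.

**Lemma 2.1** *For $x,x'\in\Delta$, let $D_J(x',x)=J(x')-J(x)-g(x)\cdot(x'-x)$.*

*(a) $J(x)\le g(x)\cdot x$.*

*(b) $\mathcal D^2(x,x')\le\eta D_J(x',x)$ and $\|g(x)-g(x')\|_\infty\le2\mathcal D(x,x')$.*

*(c) If $\eta\|x-x'\|_1\le1/3$, then $\Sigma(x')\preceq2\Sigma(x)$.*

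*(d) Each row of $X(x)$ has norm at most $1$, and each row of $X(x)-X(x')$ has norm at most $4\mathcal D(x,x')$.*

**Lemma 2.2** *Let $\lambda>0$ and $M\succeq0$, and suppose that $\Theta-\lambda R-\frac12\|\cdot\|_M^2$ is convex. Let $c$ minimize $\Theta$ over a convex set $B\subseteq\Delta$. For $d\in B$ and any positive vector $\bar d\ge\max(c,d)$,*
$$\Theta(d)-\Theta(c)\ge\frac\lambda2\sum_i\frac{(d_i-c_i)^2}{\bar d_i}+\frac12\|d-c\|_M^2 .$$
*In particular, $\Theta(d)-\Theta(c)\ge\frac\lambda2\mathcal H^2(c,d)$.*

## 3. A doubly regularized scheme

The algorithm of [10] minimizes $J$, which amounts to regularizing the weights on the hypotheses. ERLPBoost regularizes the distribution on the examples. We use both regularizers, leaving the base learner and the form of the output as in [10].

### 3.1. Formulation

For $\mu>0$, consider
$$\min_{d\in\Delta}F(d),\qquad F=J+\mu R,\tag{2}$$
with minimizer $d^*$ and value $F^*$. A sufficiently accurate solution of (2) solves both sides of (1).

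**Lemma 3.1** *Let $\pi$ be uniform on the margin vectors of $H_{|S}$. Let $\epsilon\in(0,1]$, $\eta=2L/\epsilon$, $\mu=\epsilon/(4K)$ and $\xi=\epsilon^2/(256\eta)$. If $x\in\Delta$ and $F(x)\le F^*+\xi$, then $\mathrm{edge}(x)-\mathrm{mar}(w_x\pi)\le\epsilon$.*

The required accuracy $\xi$ is far smaller than $\epsilon$. We therefore want an algorithm whose cost barely depends on $\xi$.

## 4. Algorithm for the scheme

Our main theorem bounds the number of calls made by Algorithm 1 of Appendix A.

**Theorem 4.1** *There is an absolute constant $c$ such that the following holds. Let $\eta\ge K$, $\mu\in(0,1/K]$, $\xi\in(0,1]$ and $\zeta\le(\mu\xi/(2\eta))^c$. For every probability measure $\pi$ on $[-1,1]^m$ and every $\zeta$-accurate base learner, Algorithm 1 returns $x\in\Delta$ with $F(x)\le F^*+\xi$ after*
$$O\!\left(\Big(\eta^2K+\frac{\eta K}{\mu}\Big)^{1/3}\ln^4\frac{2\eta}{\mu\xi}+K\ln^6\frac{2\eta}{\mu\xi}\right)$$
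*calls.*

The parameters of Lemma 3.1 satisfy $1/\mu\le2\eta$, which gives the new iteration bound.

**Corollary 4.1** *Let $\epsilon\in(0,1/2]$, and use the base learner of [10] with $\eta=2L/\epsilon$. After*
$$O\!\left(\Big(\frac{L^2K}{\epsilon^2}\Big)^{1/3}\ln^4\frac L\epsilon+K\ln^6\frac L\epsilon\right)=\tilde O\!\left(\Big(\frac{L^2K}{\epsilon^2}\Big)^{1/3}\right)$$
*calls, Algorithm 1 returns $x\in\Delta$ with $\mathrm{edge}(x)\le\rho^*+\epsilon$. The combined hypothesis with weights proportional to $e^{\eta x\cdot u^h}$ has soft margin at least $\rho^*-\epsilon$. Errors up to $(\epsilon/L)^{c'}$ in the answers are allowed, for an absolute constant $c'$.*

The theorem also applies to the minimization of $J$ itself, for which the Frank-Wolfe bound is $O(\eta/\xi)$ and Nesterov's is $O(\sqrt{\eta K/\xi})$. Take $\mu=\xi/(2K)$ and solve (2) to accuracy $\xi/2$.

**Corollary 4.2** *For $\eta\ge K$, $\xi\in(0,1]$ and any $\pi$, a $\xi$-approximate minimizer of $J$ over $\Delta$ can be found with $O\big(((\eta^2K)^{1/3}+(\eta K^2/\xi)^{1/3})\ln^6(2\eta/\xi)\big)$ calls.*

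### 4.1. The outer loop

The booster keeps a center $z$ and a convex set $C$ of candidate distributions. In each round it considers the subset $B\subseteq C$ on which an entropy function is nearly minimal. It searches for $d\in B$ such that a short step from $z$ toward $d$ decreases $F$. If it finds none, it obtains a constraint that cuts all of $B$ from $C$. Minimizing entropy under accumulated constraints comes from SoftBoost [15] and level methods [9]. We combine the cuts at the end as in the accuracy certificates of [12].

The set $B$ and the step are so small that the Hessian of $J$ varies by at most a factor of two during a round. Ball acceleration [3, 4] exploits the same stability. We take $z$ to be an average of past iterates at lags $1,2,4,\dots$, which limits the drift of the Gibbs distribution on every time scale. The idea of using several past iterates to control such drift is due to [7].

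### 4.2. Computation of the local solutions

The search within a round uses a matrix $M$ as a model of the Hessian. Each iteration either contracts the local error or improves $M$, following the "smooth until proven guilty" principle of [6]. Hessian models are also learned from gradients in [5].

Our two updates of $M$ are scaled versions of the two terms of the BFGS update. We analyze them with a log-determinant potential in the spirit of [2], namely the S-divergence [14]. The main step is to show that the Hessians of all rounds, which the booster never sees, are approximated by a sequence of small total variation. We prove this by dyadic chaining of Rademacher-Menshov type and truncation of singular values. As a result, a round costs polylogarithmically many calls on average.

## 5. A lower bound

One exact real answer could encode a whole finite class, so we state the lower bound for answers of finite precision.

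**Theorem 5.1** *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $b\ge1$ be an integer and $K=\max\{1,b\ln2\}$. Suppose that $0<\epsilon\le\epsilon_0$, $0<\zeta\le\epsilon/(2L)$ and $L\ge\max\{K,5\ln(1/\zeta)\}$. Let $\nu=\lceil\zeta^{-8}\rceil$ and $m=2^b\nu$.*

*Consider a randomized booster that may choose a new $\eta\in(0,1/\zeta]$ for every call. Suppose that, for every binary class with $\ln|H_{|S}|\le L$ and every $\zeta$-accurate base learner with uniform prior, it outputs $d\in\Delta$ with $\mathrm{edge}(d)\le\rho^*+\epsilon$ with probability at least $1/2$. Then its worst-case number of calls is*
$$\Omega\!\left(\frac1{\ln(1/\zeta)}\min\Big\{\frac K{\epsilon^2},\Big(\frac{L^2K}{\epsilon^2}\Big)^{1/3}\Big\}\right).$$

The first term of the minimum is attained by a known method. With $\eta=2L/\epsilon$, we have $g(d)\cdot d\ge J(d)\ge\mathrm{edge}(d)-\epsilon/2$. Entropic mirror descent on $\Delta$ has regret $O(\sqrt{KT})$ after $T$ linear losses with bounded coefficients [1]. Run on the answers of the base learner, its average query therefore has edge at most $\rho^*+\epsilon/2+2\zeta+O(\sqrt{K/T})$.

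Thus, for $\zeta=(\epsilon/L)^{c'}$, the better of mirror descent and Corollary 4.1 is optimal in the range of Theorem 5.1, up to powers of $\ln(L/\epsilon)$. This is optimality as a function of $L$, $K$ and $\epsilon$. The hard instances have large $\nu$, and we do not claim the lower bound for $\nu=1$.

## Appendix A. Algorithms and proofs

### A.1. Proofs of Lemmas 2.1, 2.2 and 3.1

*Proof of Lemma 2.1.* By definition, $\eta D_J(x',x)=\mathrm{KL}(w_x\pi\,\|\,w_{x'}\pi)$ for all $x,x'\in\mathbb R^m$. Taking $x'=0$ gives (a). Part (b) follows from $\mathrm{KL}\ge\mathcal D^2$ and $\|w_x-w_{x'}\|_{L^1(\pi)}\le2\mathcal D$.

In (c), we have $w_{x'}\le e^{2/3}w_x\le2w_x$. Hence $s^\top\Sigma(x')s\le\int(s\cdot(u-g(x)))^2w_{x'}\,d\pi\le2s^\top\Sigma(x)s$.

For (d), the squared norm of a row of $X(x)$ is the variance of a variable in $[-1,1]$. The $i$th row of the difference is
$$(\sqrt{w_x}-\sqrt{w_{x'}})(u_i-g_i(x))+\sqrt{w_{x'}}\,(g_i(x')-g_i(x)),$$
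and each term has norm at most $2\mathcal D(x,x')$. ∎

*Proof of Lemma 2.2.* The function $t\ln t-t^2/(2\bar d_i)$ is convex on $[0,\bar d_i]$. So on the segment $[c,d]$, the function $\Theta$ is 1-strongly convex in the norm of $\lambda\,\mathrm{diag}(\bar d)^{-1}+M$ and is minimized at $c$. This gives the first claim. For the second, let $\bar d$ decrease to $\max(c,d)$ and use $(\sqrt{c_i}+\sqrt{d_i})^2\ge\max(c_i,d_i)$. ∎

*Proof of Lemma 3.1.* First, $\mathrm{edge}(x)\le J(x)+L/\eta\le F^*+\xi+\epsilon/2$.

By optimality, $d^*$ minimizes $g(d^*)\cdot d+\mu R(d)$ over $\Delta$. This has two consequences. For every $d\in\Delta$, Lemma 2.1(a) gives
$$g(d^*)\cdot d\ge g(d^*)\cdot d^*+\mu R(d^*)-\mu K\ge F^*-\epsilon/4 .$$
Also $D_J(x,d^*)\le F(x)-F^*\le\xi$, so Lemma 2.1(b) gives $\|g(x)-g(d^*)\|_\infty\le2\sqrt{\eta\xi}=\epsilon/8$.

Hence $\mathrm{mar}(w_x\pi)=\min_dg(x)\cdot d\ge F^*-3\epsilon/8$. The gap is at most $7\epsilon/8+\xi\le\epsilon$. ∎

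### A.2. Main algorithm

Let $c_0$ be a sufficiently large absolute constant. Until the last paragraph of Appendix B, the constants in $O(\cdot)$ do not depend on $c_0$. Let $q$ be the least positive integer with $2^q\ge c_0^2q^3\eta/(\mu\xi)$, and set
$$T=\Big\lceil c_0\,q\big(\eta^2K+\eta K/\mu\big)^{1/3}+c_0\,q^3K\Big\rceil,\qquad\tau=\frac qT,\qquad n=\Big\lfloor\frac T{q^2K}\Big\rfloor .$$
We assume $\zeta\le2^{-5q}$. Since $T\le4c_0q^3\eta/\mu$, a large $c_0$ ensures
$$q\ge4,\qquad\tau\le1/2,\qquad\max\{T,\eta,16/\xi\}\le2^q/100.\tag{3}$$

For a query $y$ with answer $\hat g$, define
$$\Lambda_y(d)=\hat g\cdot(d-y)+\mu R(d)-\mu R(y).$$
Convexity of $J$ gives $\Lambda_y(d)\le F(d)-F(y)+2\zeta$ on $\Delta$.

The procedure $\mathrm{Solve}(B,z,v)$ of Appendix B returns $d\in B$, the point $y=(1-\tau)z+\tau d$, and an answer at $y$, such that
$$\Lambda_y(d)\le\min_B\Lambda_y+v.\tag{4}$$

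To test for descent without function values, put
$$\psi(\theta)=g(z+\theta(y-z))\cdot(d-z)+\mu\,\frac{R(y)-R(z)}\tau,\qquad\Psi=\sum_{j=0}^{q-1}2^{-j-1}\psi(2^{-j})+2^{-q}\psi(2^{-q}).$$
With $q+1$ calls we obtain an estimate $\hat\Psi$ satisfying $|\hat\Psi-\Psi|\le2\zeta$.

**Algorithm 1: Boosting with cuts and averaged centers**

1. Set $x=\mathbf 1/m$, $\Omega=\Delta$, $\omega=R$ and $\gamma=1/8$.
2. While $16\gamma>\xi$, run a *phase*:
   - Set $\delta=\min\{K,16\gamma/\mu\}/T$, $C=\Omega$, $t=0$, and $x_s=x$ for all $s\le0$.
   - While $C\ne\emptyset$, run a *round*. Set
   $$z_t=x_t+\sum_{j=0}^{q-1}2^{-j-2}(x_{t-2^j}-x_t),\qquad B=\{d\in C:\omega(d)\le\min_C\omega+\delta\}.$$
   For each *level* $v=4,2,1,\dots,\gamma$ in turn, get $(d,y)$ from $\mathrm{Solve}(B,z_t,v)$, and test:
     - *Cut.* If $\min_B\Lambda_y>-5\gamma$, replace $C$ by $C\cap\{\Lambda_y\le-5\gamma\}$ and end the round.
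     - *Step.* Otherwise, if $\hat\Psi\le-2\gamma$, set $x_{t+1}=y$, increase $t$ by one, and end the round.
   - Let $y_1,y_2,\dots$ be the points of the cuts of this phase. Find a convex combination $\Lambda=\sum_j\alpha_j\Lambda_{y_j}$ with $\Lambda>-5\gamma$ on $\Omega$.
   - Set $x=\sum_j\alpha_jy_j$, replace $\Omega$ by $\Omega\cap\{\Lambda\le\gamma\}$, and then halve $\gamma$. Set $\omega=\Lambda/\mu$ if $16\gamma/\mu<K$, and $\omega=R$ otherwise.
3. Output $x$.

All queries are convex combinations of points of $\Delta$. When $C$ is empty, $\max_j\Lambda_{y_j}>-5\gamma$ on the compact convex set $\Omega$, so the weights $\alpha_j$ exist by the minimax theorem. By (3), every phase has $\gamma\ge100\cdot2^{-q}$, and in particular $2\zeta\le\gamma$. There are at most $q$ phases and at most $q$ levels. The counting arguments below apply to every finite initial part of a phase, so they also prove termination.

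### A.3. Analysis of the outer loop

**Lemma A.1** *Whenever the condition in line 2 is tested, $F(x)\le F^*+16\gamma$ and $d^*\in\Omega$. Moreover, $\omega-R$ is affine and $\max_\Omega\omega-\min_\Omega\omega\le\min\{K,16\gamma/\mu\}$.*

*Proof.* The claims hold initially because $|J|\le1$ on $\Delta$, $R(\mathbf 1/m)=0$ and $\mu\le1/K$. At the end of a phase, before $\gamma$ is halved, the new point $x$ satisfies
$$-5\gamma<\Lambda(d^*)\le F^*-\sum_j\alpha_jF(y_j)+2\zeta\le F^*-F(x)+\gamma .$$
So $F(x)\le F^*+6\gamma$ and $\Lambda(d^*)\le\gamma$. On the new $\Omega$, the values of $\Lambda$ lie in $[-5\gamma,\gamma]$, and $\Lambda/\mu-R$ is affine. The claims follow from $6\gamma\le16(\gamma/2)$. ∎

In particular, the output satisfies $F(x)\le F^*+\xi$.

**Lemma A.2** *Every step has $F(x_{t+1})\le F(z_t)-\tau\gamma$. If a round does not end at level $v$, then $v>\gamma$, and the point $y$ returned at that level satisfies $\mathcal D^2(y,z_t)\le11\eta\tau v$.*

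*Proof.* Write $z=z_t$. The function $\psi$ is nondecreasing and $F(y)-F(z)=\tau\int_0^1\psi$. Since $\Psi$ is an upper Riemann sum, $\int_0^1\psi\le\Psi\le\psi(1)$. A step has $\Psi\le-\gamma$, which proves the first claim.

Suppose the round does not end. There is no cut, so (4) gives $\Lambda_y(d)\le v-5\gamma$. We have $d-z=(d-y)/(1-\tau)$, and convexity gives $(R(y)-R(z))/\tau\le(R(d)-R(y))/(1-\tau)$. Thus
$$\psi(1)\le\frac{\Lambda_y(d)+2\zeta}{1-\tau}\le\frac{v-4\gamma}{1-\tau}.$$
There is no step, so $\psi(1)\ge\Psi>-3\gamma$. This excludes $v=\gamma$. In all cases $\psi(1)\le2v$.

The function $\phi=\psi(1)-\psi$ is nonincreasing with values in $[0,4]$. Therefore
$$\int_0^1\phi\le4\cdot2^{-q}+\sum_{j=1}^q2^{-j}\phi(2^{-j})\le\gamma+2(\psi(1)-\Psi)\le11v .$$
Since $D_J(z,y)=\tau\int_0^1\phi$, Lemma 2.1(b) completes the proof. ∎

**Lemma A.3** *A phase has at most $T+1$ cuts and at most $8T$ steps. Its centers $z_0,\dots,z_{\bar t}$ satisfy*
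$$\sum_{j=0}^{q-1}\ \sum_{t=2^j}^{\bar t}2^{-j}\,\mathcal D^2(z_t,z_{t-2^j})\le64\eta\gamma q.\tag{5}$$

*Proof.* A cut removes all of $B$, so it empties $C$ or raises $\min_C\omega$ by more than $\delta$. By Lemma A.1, the range of $\omega$ is at most $T\delta$. This bounds the number of cuts.

Let $f_t=F(x_t)-F^*\ge0$, and define
$$\Gamma_t=F(x_t)+\sum_j2^{-j-2}(f_{t-2^j}-f_t)-F(z_t),\qquad V_t=f_t+\sum_j2^{-j-2}\sum_{s=1}^{2^j}f_{t-s}.$$
The number $\Gamma_t$ is the gap in Jensen's inequality for $F$ at the convex combination $z_t$. It is at least the corresponding gap for $J$, which is the weighted average of the divergences $D_J(\cdot,z_t)$. The weight of $x_t$ is at least $1/2$, so Lemma 2.1(b) gives
$$\eta\Gamma_t\ge\tfrac12\mathcal D^2(x_t,z_t)+\sum_j2^{-j-2}\mathcal D^2(x_{t-2^j},z_t).\tag{6}$$

Direct calculation gives $V_{t+1}-V_t=F(x_{t+1})-F(z_t)-\Gamma_t$. Also $V_0\le16\gamma(1+q/4)\le8\gamma q$. Put $x_{\bar t+1}=z_{\bar t}$ for this argument. Summing and using Lemma A.2,
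$$\bar t\,\tau\gamma+\sum_{t=0}^{\bar t}\Gamma_t\le8\gamma q .$$
Hence $\bar t\le8T$.

Finally, $\mathcal D^2(z_t,z_{t-2^j})\le2\mathcal D^2(z_t,x_{t-2^j})+2\mathcal D^2(x_{t-2^j},z_{t-2^j})$. By (6), the left side of (5) is at most $8\eta\sum_t\Gamma_t\le64\eta\gamma q$. ∎

## Appendix B. Computation of the local solutions

### B.1. The procedure Solve

Fix a phase. Each level $v$ has its own matrix $M=M_v\succeq0$, which is kept from one run of Solve to the next. Put $\lambda=v/(2\delta)$ and $y(d)=(1-\tau)z+\tau d$. For $d\in B$ and an answer $\hat g$ at $y(d)$, define
$$\Theta_{d,\hat g}(d')=\hat g\cdot d'+\mu R(d')+\lambda\omega(d')+\tfrac12\|d'-d\|_M^2,\qquad P(d,\hat g)=\Theta_{d,\hat g}(d)-\min_B\Theta_{d,\hat g}.$$

**Algorithm 2: $\mathrm{Solve}(B,z,v)$**

1. Take any $d\in B$, and query $y(d)$ to get $\hat g$.
2. While (4) fails for $d$, $y(d)$ and $\hat g$, run an *iteration*. Let $d^+$ minimize $\Theta_{d,\hat g}$ over $B$, and query $y(d^+)$ to get $\hat g^+$. Put
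$$P=P(d,\hat g),\qquad s=d^+-d,\qquad b=\hat g^+-\hat g,\qquad p=s\cdot b+2P-\|s\|_M^2 .$$
   - *Shrink.* If $p\le10^{-5}P$, replace $M$ by $M-Mss^\top M/(2\|s\|_M^2)$.
   - *Move.* Otherwise, if $P(d^+,\hat g^+)\le P-p/16$, replace $(d,\hat g)$ by $(d^+,\hat g^+)$.
   - *Grow.* Otherwise, replace $M$ by $M+72\,bb^\top/p$.
3. Return $d$, $y(d)$ and $\hat g$.

The iterations of the phase, over all rounds and levels, are grouped into consecutive *epochs*. The first iteration opens an epoch. A later iteration opens a new one if the current epoch already has $n$ iterations, or if $\min_C\omega$ has grown by more than $n\delta$ since the current epoch opened. When an epoch opens, all matrices $M_v$ are set to zero before the iteration is carried out. If the phase has $Q$ iterations, its number $E$ of epochs satisfies
$$E\le1+Q/n+T/n.\tag{7}$$

The range of $\Lambda_y$ on $\Delta$ is at most $2(1+\zeta)+\mu K\le4$. So no iteration takes place at level $4$.

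### B.2. Analysis within an epoch

An iteration involves at most three points of $B$: the points $d$, $d^+$ and the minimizer $d^{++}$ of $\Theta_{d^+,\hat g^+}$. By Lemma 2.2, the minimizer $c$ of $\omega$ over $C$ satisfies
$$\mathcal H^2(c,d')\le2\delta\quad\text{for all }d'\in B.\tag{8}$$

**Lemma B.1** *For each epoch there is a positive vector $\bar d$ with $\|\bar d\|_1\le12$ that dominates, coordinatewise, every point involved in the epoch.*

*Proof.* Let $c^{(0)},c^{(1)},\dots$ be the minimizers of $\omega$ over $C$ at the iterations of the epoch. The sets $C$ are nested, so for $i<i'$ Lemma 2.2 gives
$$\mathcal H^2(c^{(i)},c^{(i')})\le2\big(\omega(c^{(i')})-\omega(c^{(i)})\big).$$
For an index interval $I=[i,i+2^j]$ with $2^j\mid i$ and $j<q$, let $a_I=\sqrt{c^{(i+2^j)}}-\sqrt{c^{(i)}}$. Telescoping at each scale gives $\sum_I\|a_I\|_2^2\le2qn\delta$.

By the binary expansion of $i$, the vector $\sqrt{c^{(i)}}-\sqrt{c^{(0)}}$ is a sum of at most $q$ distinct $a_I$. By the Cauchy-Schwarz inequality, all involved points are therefore dominated by
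$$\bar d=\frac{\mathbf 1}m+3c^{(0)}+3q\sum_Ia_I^2+3\sum_i\sum_{d'}\big(\sqrt{d'}-\sqrt{c^{(i)}}\big)^2 .$$
Here squares are coordinatewise, and $d'$ ranges over the points involved in iteration $i$. By (8) and $n\delta\le q^{-2}$, we get $\|\bar d\|_1\le4+6q^2n\delta+18n\delta\le12$. ∎

Fix an epoch and a level $v\le2$. For the analysis only, put
$$G=\lambda\,\mathrm{diag}(\bar d)^{-1},\qquad W=G+M.$$
In an iteration we have $b=As+e$, where
$$A=\eta\tau\int_0^1\Sigma(y(d+\theta s))\,d\theta,\qquad\|e\|_\infty\le2\zeta .$$
Thus $|s\cdot e|\le4\zeta$. Since $1/\lambda\le2^q$, we also have $\|e\|_{G^{-1}}^2\le48\zeta^2/\lambda\le\zeta$. Put $k=2P-\|s\|_M^2$, so that $p=s\cdot b+k$. Lemma 2.2 gives the first of the following inequalities, and $|s\cdot e|\le4\zeta$ gives the other two:
$$k\ge\|s\|_G^2,\qquad s\cdot b\ge-4\zeta,\qquad\|s\|_A^2+k\le p+4\zeta.\tag{9}$$

**Lemma B.2** *In every iteration, $2^{-4q}\le P\le5$ and the updates are well defined and preserve $M\succeq0$.*

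*Proof.* The upper bound follows from $P\le4+\lambda\delta$. For the rest, we show by induction that each iteration raises each diagonal entry of $M$ by at most $216\eta$.

If this holds so far in the epoch, then $\|d'-d\|_M^2\le\Xi:=864\eta T$ for all $d'\in B$. Since (4) fails and $\lambda\delta=v/2$, some $d'\in B$ improves on $d$ by more than $v/2$ in the convex function $d''\mapsto\hat g\cdot d''+\mu R(d'')+\lambda\omega(d'')$. Moving a fraction $v/(2\Xi)$ of the way to $d'$ shows that $P\ge v^2/(8\Xi)$. By (3), this is at least $2^{-4q}$. In particular, $\zeta\le2^{-q}P$.

In a shrink, (9) gives $k\le2\cdot10^{-5}P$, so $\|s\|_M^2\ge P>0$. The new matrix lies between $M/2$ and $M$.

In a grow, $p>10^{-5}P$. Since $A_{ii}\le\eta$, (9) gives $b_i^2\le2A_{ii}\|s\|_A^2+8\zeta^2\le3\eta p$. So $M_{ii}$ rises by at most $216\eta$. ∎

We use repeatedly that $\zeta/P\le2^{-q}$ is smaller than any prescribed absolute constant when $c_0$ is large.

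For positive definite $W$ and $N$, the S-divergence is
$$\mathcal S(W,N)=\ln\det\frac{W+N}2-\frac12\ln\det W-\frac12\ln\det N .$$
It is nonnegative by concavity of $\ln\det$. The matrix determinant lemma gives
$$\mathcal S(W+\beta aa^\top,N)-\mathcal S(W,N)=\ln\big(1+\beta\|a\|^2_{(W+N)^{-1}}\big)-\tfrac12\ln\big(1+\beta\|a\|^2_{W^{-1}}\big).\tag{10}$$
Define
$$Y(x)=\sqrt{800\eta\tau}\;G^{-1/2}X(x),\qquad N(Z)=G^{1/2}(I+ZZ^\top)G^{1/2}.$$

A *segment* consists of the iterations of one run of Solve that fall in one epoch. Its *anchor* is the point $y'$ returned at level $2v$ in the same round.

**Lemma B.3** *Consider a segment with anchor $y'$. Let $\|Z-Y(y')\|_{\rm op}\le1$ and $N=N(Z)$. Then $\mathcal S(W,N)$ does not increase during the segment. If its total decrease is $\sigma$, the segment has $O(q+\sigma)$ iterations.*

*Proof.* By (8), the $\ell_1$-diameter of $B$ is at most $6\sqrt\delta$. The choice of $T$ gives
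$$\eta^2\tau^2\delta\le\eta^2Kq^2/T^3\le c_0^{-3}.\tag{11}$$
So Lemma 2.1(c) applies to any two points of $y(B)$. With $A_0=\eta\tau\Sigma(y')$, every iteration has $A_0/2\preceq A\preceq2A_0$.

Write $Y=Y(y')$, so that $G^{1/2}YY^\top G^{1/2}=800A_0$. From $YY^\top\preceq2ZZ^\top+2I$ and $ZZ^\top\preceq2YY^\top+2I$ we obtain
$$N\succeq G,\qquad N\succeq400A_0\succeq200A,\qquad N\preceq3G+1600A_0\preceq3200(G+A).\tag{12}$$

*Shrink.* Let $a=Ms/\|s\|_M$, so that $W$ becomes $W-\frac12aa^\top$. Since $aa^\top\preceq M\preceq W$, we have $\|a\|^2_{W^{-1}}\le1$. By (9), (12) and $\|s\|_M^2\ge P$,
$$\|s\|^2_{G+N}\le3201\cdot2\cdot10^{-5}P\le\|s\|_M^2/9 .$$
Hence $\|a\|^2_{(W+N)^{-1}}\ge(a\cdot s)^2/\|s\|^2_{W+N}\ge0.9$. By (10), $\mathcal S$ changes by at most $\ln0.55+\frac12\ln2<-1/5$.

The value $P(d,\hat g)$ at most doubles. Indeed, suppose $d'$ achieves a decrease $P'$ with the new matrix, which is at least $M/2$. By convexity, $(d+d')/2$ achieves a decrease of at least $P'/2$ with the old matrix.

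*Grow.* Let $P^+=P(d^+,\hat g^+)$. Up to a constant, $\Theta_{d^+,\hat g^+}(d')=\Theta_{d,\hat g}(d')+(b-Ms)\cdot d'$. Apply Lemma 2.2 to $\Theta_{d,\hat g}$ at $d^{++}$. With $s'=d^{++}-d^+$, this gives
$$P^+\le-\tfrac12\|s'\|_W^2-(b-Ms)\cdot s'\le\tfrac12\|b-Ms\|^2_{W^{-1}} .$$
Write $b-Ms=(b+Gs)-Ws$. Using $\|Gs\|^2_{W^{-1}}\le\|s\|_G^2$ and (9),
$$\begin{aligned}2P^+&\le\|s\|_W^2-2s\cdot(b+Gs)+3\|b\|^2_{W^{-1}}+\tfrac32\|s\|_G^2\\&\le2P-\tfrac k2-2s\cdot b+3\|b\|^2_{W^{-1}}\\&\le2P-\tfrac p2+6\zeta+3\|b\|^2_{W^{-1}} .\end{aligned}$$
The move test failed, so $2P^+>2P-p/8$. Since $p>10^{-5}P$, it follows that $\|b\|^2_{W^{-1}}\ge p/8-2\zeta\ge p/9$. On the other hand, (9) and (12) give
$$\|b\|^2_{N^{-1}}\le2\|As\|^2_{N^{-1}}+2\|e\|^2_{G^{-1}}\le\frac{\|s\|_A^2}{100}+2\zeta\le\frac p{72}.$$
By (10) with $a=b$ and $\beta=72/p$, the change in $\mathcal S$ is at most $\ln2-\frac12\ln9<-1/5$. The value $P(d,\hat g)$ does not increase, because $M$ increases.

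*Move.* The matrix is unchanged, and $P$ is multiplied by at most $1-10^{-5}/16$.

There are thus at most $5\sigma$ shrinks and grows, and together they raise $\ln P$ by at most $5\sigma\ln2$. By Lemma B.2, the values of $\ln P$ at the starts of iterations lie in an interval of length $O(q)$. So there are $O(q+\sigma)$ moves. ∎

**Lemma B.4** *For fixed $W\succ0$, the map $Z\mapsto\mathcal S(W,N(Z))$ is $3$-Lipschitz in the nuclear norm.*

*Proof.* The S-divergence is invariant under congruence, so we may take $G=I$. For $U\succeq I$, the gradient of $Z\mapsto\ln\det(U+ZZ^\top)$ is $2(U+ZZ^\top)^{-1}Z$. Its operator norm is at most $2$, because both $(U+ZZ^\top)^{-1/2}$ and $(U+ZZ^\top)^{-1/2}Z$ are contractions. Apply this with $U=W+I$ and with $U=I$. ∎

### B.3. Proof of Theorem 4.1

Correctness was shown in Lemma A.1. We now bound the number $Q$ of iterations in a phase.

*A dyadic family.* For an offset $o\in\{0,\dots,2^q-1\}$, let $\mathcal I$ consist of the intervals $[t-2^j,t]\subseteq[0,\bar t\,]$ with $0\le j<q$ and $t\equiv o\pmod{2^j}$. For $I=[t',t]$, write $\mathcal D_I=\mathcal D(z_{t'},z_t)$. For a uniformly random $o$, the expectation of $\sum_{I\in\mathcal I}\mathcal D_I^2$ is the left side of (5). Fix an offset with
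$$\sum_{I\in\mathcal I}\mathcal D_I^2\le64\eta\gamma q.\tag{13}$$

Let $\mathcal I(t_1,t)$ be the set of maximal members of $\mathcal I$ inside $[t_1,t]$. They tile $[t_1,t]$. Since $\bar t<2^{q-1}$, at most two have any given length, so there are at most $2q$. For fixed $t_1$ and increasing $t$, an interval enters $\mathcal I(t_1,t)$ at most once and leaves it at most once.

*Choice of the matrices $Z$.* For a matrix $Z$, let $[Z]_\theta$ be obtained by deleting the singular values that are at most $\theta$. Then
$$\|Z-[Z]_\theta\|_{\rm op}\le\theta,\qquad\|[Z]_\theta\|_*\le\|Z\|_F^2/\theta .$$

Fix an epoch, during which $t$ ranges in $[t_1,t_2]$, and fix a level $v$. Put $\kappa_v=\eta\tau\delta/v$. Lemmas 2.1(d) and B.1 give
$$\|Y(x)\|_F^2=O(\kappa_v),\qquad\|Y(x)-Y(x')\|_F^2=O\big(\kappa_v\mathcal D^2(x,x')\big).$$
To a segment with center $z_t$ and anchor $y'$, assign
$$Z=[Y(z_{t_1})]_{1/3}+\sum_{[t',t'']\in\mathcal I(t_1,t)}[Y(z_{t''})-Y(z_{t'})]_{1/(6q)}+[Y(y')-Y(z_t)]_{1/3}.$$
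Without truncation this sum is $Y(y')$. Hence $\|Z-Y(y')\|_{\rm op}\le1$, and Lemma B.3 applies.

The first term has nuclear norm $O(\kappa_v)$, and the term of an interval $I$ has nuclear norm $O(q\kappa_v\mathcal D_I^2)$. By Lemma A.2 at level $2v$ and by (11), the last term has nuclear norm $O(\kappa_v\eta\tau v)=O(\eta^2\tau^2\delta)=O(1)$.

Let $Z_1,\dots,Z_\ell$ be the matrices of the successive segments of this epoch and level, and let $Z_0=0$. Each term is added at most once and removed at most once, so
$$\sum_{i=1}^\ell\|Z_i-Z_{i-1}\|_*=O\Big(\ell+\kappa_v+q\kappa_v\sum_{I\in\mathcal I,\ I\subseteq[t_1,t_2]}\mathcal D_I^2\Big).\tag{14}$$

At the start of the epoch, $W=G=N(Z_0)$, so the S-divergence is zero. It is always nonnegative, and $M_v$ does not change between these segments. By Lemma B.4, the decreases $\sigma$ of Lemma B.3 therefore sum to at most three times the left side of (14).

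*Summation.* By Lemma A.3, the phase has $O(qT)$ runs of Solve, and hence $O(qT+E)$ segments. The ranges $[t_1,t_2]$ of different epochs share at most an endpoint, so each $I\in\mathcal I$ is counted in at most one epoch. Also $\sum_v\kappa_v\le2\kappa_\gamma$. Lemma B.3, (13) and (14) now give
$$Q=O\big(q^2T+(q+\kappa_\gamma)E+\kappa_\gamma\eta\gamma q^2\big).$$

The last term is $\eta^2\tau\delta q^2\le\eta^2Kq^3/T^2\le T$. For the middle term, use $n\ge T/(2q^2K)$ and $\delta/\gamma\le16/(\mu T)$:
$$\frac qn\le\frac{2q^3K}T\le\frac2{c_0},\qquad\frac{\kappa_\gamma}n\le\frac{32\,\eta Kq^3}{\mu T^3}\le\frac{32}{c_0^3}.$$
By (7) and $n\le T$, we get $(q+\kappa_\gamma)E=O((Q+T)/c_0)$. The constants so far do not depend on $c_0$. For large $c_0$ we can therefore absorb the term in $Q$ and conclude that $Q=O(q^2T)$.

Each iteration makes one call. The initial calls of Solve and the descent tests add $O(q^2T)$ calls per phase. With at most $q$ phases, the total is $O(q^3T)$. Now that $c_0$ is fixed, $q=O(\ln(2\eta/(\mu\xi)))$. This gives the stated bound, and it shows that the hypothesis on $\zeta$ implies $\zeta\le2^{-5q}$ for a suitable $c$. ∎

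## Appendix C. Proof of Theorem 5.1

The construction uses chains of differences of hidden vectors that start from a multiple of $\mathbf 1$, as in [8]. We use many chains with rapidly decreasing multiplicities, so that the Gibbs average hides each chain until the previous ones are exhausted. The symbols introduced in this appendix are local to it.

**Parameters.** Let $\ell=\ln(1/\zeta)$ and $D=\frac12(64\epsilon)^{-2}\ge1$. Set
$$k=\Big\lfloor\min\Big\{\frac L{5\ell},\,bD\Big\}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\sqrt D,\Big(\frac{bD}k\Big)^{1/3}\Big\}\Big\rfloor,\qquad N=nk,\qquad c=\frac1{4\sqrt{\lceil N/b\rceil}}.$$
Both $k$ and $n$ are positive, and $2N\le1/\zeta$. Since $n^2\lceil N/b\rceil\le n^3k/b+n^2\le2D$, we have $c\ge16n\epsilon$.

If $bD\le L/(5\ell)$, then $N\ge k=\Omega(K/\epsilon^2)$. Otherwise $k=\Omega(L/\ell)$, and $K\le L$ gives
$$N=\Omega\big(\min\{k/\epsilon,(k^2K/\epsilon^2)^{1/3}\}\big)=\Omega\big((L^2K/\epsilon^2)^{1/3}/\ell\big).$$
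So it suffices to show that a booster making fewer than $N$ calls fails.

**The class.** Draw independent uniform vectors $v_{i,j}\in\{-1,+1\}^m$ for $1\le i\le k$ and $1\le j\le n$. List them in lexicographic order as $\sigma_1,\dots,\sigma_N$. Put $v_{i,0}=c\mathbf 1$ and $v_{i,n+1}=0$. Chain $i$ consists of the *types*
$$a_{i,j}=(v_{i,j}-v_{i,j-1})/4\in[-\tfrac12,\tfrac12]^m,\qquad1\le j\le n+1 .$$
There are at most $2N\le1/\zeta$ types.

Let $\Gamma=\lceil\zeta^{-3}\rceil$. For each type $a$ of chain $i$, draw $\Gamma^{k+1-i}$ independent sign vectors with independent coordinates and mean $a$. These are the margin vectors of the class, realized on the domain $\{1,\dots,m\}$ with all labels $+1$. Their number is at most $\Gamma^k/\zeta\le\zeta^{-5k}\le e^L$.

Call an event *likely* if its probability tends to one as $\epsilon_0\to0$, uniformly in the other parameters and in the booster. Note that $L\le\epsilon/(2\zeta)$ and $\ln(2m/\zeta)\le4L$. The following two events are likely.

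- All margin vectors are distinct. This fails with probability at most $e^{2L}(5/8)^m$.
- For each type $a$, the average of its margin vectors is within $\zeta/4$ of $a$ in $\ell_\infty$. By Hoeffding's inequality, this fails with probability at most $(2m/\zeta)e^{-1/(32\zeta)}$.

Every $d\in\Delta$ has $\|d\|_2^2\le1/\nu$. So for fixed $d\in\Delta$ and a sign vector $u$ with independent coordinates, Hoeffding's inequality gives
$$\Pr\big[|d\cdot(u-\mathbb Eu)|>\zeta^3\big]\le2e^{-1/(2\zeta^2)}.\tag{15}$$

**The optimal value.** Let $\theta$ be uniform on $\{-1,+1\}^N$. Split its coordinates into at most $b$ nonempty blocks of size at most $\lceil N/b\rceil$. Let $p_0(\theta)=\prod(1+\mathrm{sgn}\,S)$, where $S$ runs over the block sums and $\mathrm{sgn}\,0=0$. Then $p_0$ is a density bounded by $2^b$. For a coordinate $s$ in a block of size $n'$ with sum $S$, Hölder's inequality gives
$$\mathbb E[p_0\theta_s]=\frac{\mathbb E|S|}{n'}\ge\frac{(\mathbb ES^2)^{3/2}}{n'(\mathbb ES^4)^{1/2}}\ge\frac1{\sqrt{3n'}}\ge2c .$$
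The mean vectors of densities bounded by $2^b$ form a convex set that is invariant under sign changes of coordinates. This set therefore contains $[-2c,2c]^N$. Averaging with the constant density shows that every point of $[-c,c]^N$ is the mean vector of a density $p\le\frac34\cdot2^b$. Choose $p$ so that coordinate $(i,j)$ has mean $c(1-\frac j{n+1})$.

Define a distribution $d^\circ$ on the examples by $d^\circ_l\propto p(\sigma_{1,l},\dots,\sigma_{N,l})$. The empirical averages of $p$ and of each $p\theta_s$ over the $m$ examples have variance at most $2^b/m=1/\nu$. By Chebyshev's inequality, with probability at least $1-(N+1)\zeta^2$, all of them are within $\zeta^3$ of their means.

In that case $d^\circ\in\Delta$, and each $d^\circ\cdot v_{i,j}$ is within $2\zeta^3$ of $c(1-\frac j{n+1})$. Hence every type has $d^\circ\cdot a\le-\frac c{4(n+1)}+\zeta^3\le-2\epsilon+\zeta^3$. The vector $d^\circ$ depends only on $\sigma_1,\dots,\sigma_N$, so (15) applies conditionally to each margin vector. By a union bound, it is likely that
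$$\rho^*\le-2\epsilon+2\zeta^3.\tag{16}$$

**Ideal answers.** Consider the $t$th call, with query $d$ and parameter $\eta$, and let $\sigma_t=v_{i,j}$. The *ideal edge* of a type $a$ is $d\cdot a$, computed with $\sigma_t,\dots,\sigma_N$ replaced by zero. Its *ideal weight* is its multiplicity times $\exp(\eta\cdot\text{ideal edge})$. The *ideal answer* is the average of the types of chains $1,\dots,i$ under the ideal weights.

The types $a_{i,j+1},\dots,a_{i,n+1}$ have ideal edge zero. So they have equal weights, and their sum telescopes to $-\sigma_t/4$. Therefore the ideal answer depends only on the query, $\eta$ and $\sigma_1,\dots,\sigma_t$.

Run the booster on ideal answers, and regard its output as one more query, of index at most $N$. By induction, the $t$th query depends only on the booster's coins and on $\sigma_1,\dots,\sigma_{t-1}$. Apply (15) to this query and each of $\sigma_t,\dots,\sigma_N$. Apply it also to each margin vector, conditionally on all the $\sigma_s$. By a union bound over at most $N(N+e^L)$ events, the following is likely:
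$$\text{at every query, the edge of every hypothesis is within }2\zeta^3\text{ of the ideal edge of its type.}\tag{17}$$

On these likely events, every ideal answer is $\zeta$-accurate. To see this, pass from the true Gibbs average to the ideal answer in three steps.

1. Replace true edges by ideal edges. By (17) and $\eta\le1/\zeta$, each normalized weight changes by a factor between $e^{-4\zeta^2}$ and $e^{4\zeta^2}$. The average changes by at most $5\zeta^2$.
2. Replace each margin vector by its type. The average changes by at most $\zeta/4$.
3. Delete the chains after chain $i$. Their types have ideal edge at most zero, so each has at most $1/\Gamma$ times the weight of $a_{i,n+1}$. Their total normalized weight is at most $1/(\zeta\Gamma)\le\zeta^2$, and the average changes by at most $2\zeta^2$.

The total change is at most $\zeta/4+7\zeta^2\le\zeta$.

**Conclusion.** Let the base learner return the ideal answer whenever it is $\zeta$-accurate, and the exact answer otherwise. This base learner is always $\zeta$-accurate. On the likely events, the actual run coincides with the ideal run.

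At the output $d$, the type $a_{k,n+1}=-\sigma_N/4$ has ideal edge zero. So (17) gives $\mathrm{edge}(d)\ge-2\zeta^3$. With (16),
$$\mathrm{edge}(d)-\rho^*\ge2\epsilon-4\zeta^3>\epsilon .$$
For small $\epsilon_0$, this happens with probability greater than $1/2$ over the construction and the coins. Hence there is a fixed class, with a fixed $\zeta$-accurate base learner, on which the booster fails with probability greater than $1/2$. ∎
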